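\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mbf}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\hb}{\widehat{\mathbf b}}
\newcommand{\xs}{\mathbf x_\star}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof for stochastic gradient descent\\
with partially observed least squares data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the mean square error bound of Du and Sun for block
stochastic gradient descent with partially observed data. Each entry of their
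update direction is shown to be the inner product of two independent random
vectors, and this one identity gives both its mean and a bound on its second
moment. The step size range and the convergence rate are unchanged. The
convergence horizon becomes smaller by a factor of at least $2/p$, where $p$ is
the probability of observing a matrix entry.

\medskip
{\bf Keywords}. stochastic gradient descent, linear least squares, missing data,
leave-one-out residual

{\bf AMS subject classifications}: 65F10, 65F20, 68W20
\end{abstract}

\section{Introduction}

Randomized Kaczmarz \cite{SV}, randomized coordinate descent \cite{LL} and
stochastic gradient descent (SGD) \cite{NSW} read only a small part of the data
in each iteration. When some entries of that part are missing, replacing them
by zeros biases the update. The bias can be removed by a correction term, which
then has to be controlled in the convergence analysis.

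The problem studied here is
\begin{equation}\label{ls}
\min_{\mbf x\in\R^n}\|\mbf A\mbf x-\mbf b\|_2,
\end{equation}
with $\mbf A\in\R^{m\times n}$ of rank $n$ and $\mbf b\in\R^m$. Its solution
$\xs=\mbf A^\dag\mbf b$ satisfies $\mbf A^\T\mbf A\xs=\mbf A^\T\mbf b$. Fix
$p,q\in(0,1]$. A {\it mask} is a family of mutually independent
$\{0,1\}$-valued random variables $\delta_{ij}$ and $\delta_i$
($1\le i\le m$, $1\le j\le n$) with means $p$ and $q$, respectively. The solver
has access only to
\begin{equation}\label{pd}
\hA_{i,j}=\delta_{ij}\mbf A_{i,j},\qquad \hb_i=\delta_i\mbf b_i .
\end{equation}

For $q=1$, Ma and Needell \cite{MN} introduced a single-row SGD method with a
diagonal correction of the kind used by Loh and Wainwright \cite{LW}. Du and Sun
\cite{DS} extended the method to general $q$ and to blocks of rows and columns.
Their main result \cite[Theorem~3]{DS} is linear convergence in mean square up
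to a horizon. Most of its proof is spent on two lemmas. The first obtains the
mean of the update from three separate expectations. The second splits the
update into a main term and the correction, and estimates the former through the
masked Gram matrix and the latter through a chain of semidefinite inequalities.

Related methods cover averaged iterates \cite{SBDJ}, entries missing in tuples
\cite{HMS}, and tensor systems \cite{MNX}. The second moment estimate in
\cite[Lemma~III.1]{HMS} is brief, but it concerns single rows and treats the
matrix and the right-hand side separately. It therefore does not give the
horizon of \cite{DS}, which vanishes for fully observed consistent systems.

{\it Main contributions}. We prove the theorem of Du and Sun, for all partitions
and all $p$ and $q$, without estimating the correction at all. In the $j$th
entry of the update, the correction exactly cancels the mask of column $j$ from
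the residual. What remains is an inner product of two independent vectors. Both
lemmas of \cite{DS} then reduce to the mean and variance of a Bernoulli
variable, and no expected Gram matrix or semidefinite ordering is needed. The
same argument removes one of the four terms of their horizon constant and
multiplies the other three by $p/2$.

Several ingredients are known. Multiplying independent estimates of a data vector
and of a residual is the device of Cesa-Bianchi, Shalev-Shwartz and Shamir
\cite{CSS} and of Hazan and Koren \cite{HK}, who obtain independence by sampling
twice. Our observation is that the update of \cite{DS} has this structure, entry
by entry, with a single mask. It is also known that the correction amounts to
dividing each monomial in the data by its probability of being observed; see
\cite{SBDJ,KWM}. The closest calculation we know is that of Wu, Liang and Shi
\cite[Section~4.1]{WLS}. For one observation in a regression model, they give
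the variance of one entry of the corrected gradient at the true parameter, and
their formula contains the same leave-one-out sum as (\ref{rmom}) below. Finally,
the passage from moment bounds to an error recursion is the standard one
\cite{MB,NSW}, used also in \cite{DS}. We include it in full and claim no
novelty for it.

{\it Organization of this paper}. Section 2 recalls the method and contains the
whole proof. Section 3 works out a scalar example, and Section 4 concludes.

{\it Notation}. Subscripts select entries or submatrices, and a colon stands for
all indices; thus $\mbf A_{:,j}$ is column $j$ of $\mbf A$. The identity matrix
is $\mbf I$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms,
$\|\cdot\|_\F$ for the Frobenius norm, $\mbf A^\dag$ for the pseudoinverse, and
$\sigma_{\min}(\mbf A)$ for the least singular value. The matrix $\diag(\mbf M)$
is obtained from $\mbf M$ by setting its off-diagonal entries to zero. In
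particular,
$\mbf x^\T\diag(\mbf A^\T\mbf A)\mbf x=\sum_l\mbf x_l^2\|\mbf A_{:,l}\|_2^2$.

\section{Stochastic gradient descent with masked data}

Partition the row indices into $s$ nonempty sets and the column indices into $t$
nonempty sets. Let $(\cI,\cJ)$ be uniformly distributed over the $st$ resulting
pairs and independent of the mask. The update direction of \cite{DS} is
\begin{equation}\label{gx}
\mbf g(\mbf x)=\mbf I_{:,\cJ}(\hA_{\cI,\cJ})^\T
\left(\frac{\hA_{\cI,:}\mbf x}{p^2}-\frac{\hb_\cI}{pq}\right)
-\frac{1-p}{p^2}
\diag\left(\mbf I_{:,\cJ}(\hA_{\cI,\cJ})^\T\hA_{\cI,:}\right)\mbf x .
\end{equation}
This is an affine function of $\mbf x$, with linear part
\begin{equation}\label{B}
\mbf B=\frac1{p^2}\mbf I_{:,\cJ}(\hA_{\cI,\cJ})^\T\hA_{\cI,:}
-\frac{1-p}{p^2}\diag\left(\mbf I_{:,\cJ}(\hA_{\cI,\cJ})^\T\hA_{\cI,:}\right).
\end{equation}

\begin{center}
\begin{tabular}{l}
\toprule
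{\bf Algorithm 1:} The method of \cite[Algorithm~2]{DS} with constant step size
$\alpha$\\
\midrule
\quad Choose a starting vector $\mbf x^0\in\R^n$\\
\quad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad Draw $(\cI,\cJ)$ and a mask, independently of all earlier draws\\
\qquad Update $\mbf x^k=\mbf x^{k-1}-\alpha\,\mbf g(\mbf x^{k-1})$, with
$\mbf g$ as in (\ref{gx})\\
\bottomrule
\end{tabular}
\end{center}

We have made explicit that the mask is drawn anew in each iteration. This is the
model analyzed in \cite{DS}, where equations (15) and (18) average over the mask
with $\mbf x^{k-1}$ held fixed. The need for such independence is discussed in
\cite[Section~2]{MN} and \cite[Section~4.3]{SBDJ}. Section 3 shows that the
theorem is false if one mask is reused throughout.

\subsection{Convergence analysis}

One lemma supplies the two moments of $\mbf g$ that we need.

\begin{lemma}\label{lem}
Every deterministic $\mbf x\in\R^n$ satisfies
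\[
\E[\mbf g(\mbf x)]=\frac1{st}\mbf A^\T(\mbf A\mbf x-\mbf b),\qquad
\E\big[\|\mbf g(\mbf x)\|_2^2\big]\le\frac{\|\mbf A\|_\F^2}{stp}\,V(\mbf x),
\]
where
\[
V(\mbf x)=\|\mbf A\mbf x-\mbf b\|_2^2+\frac{1-q}{q}\|\mbf b\|_2^2
+\frac{1-p}{p}\,\mbf x^\T\diag(\mbf A^\T\mbf A)\mbf x .
\]
\end{lemma}

\begin{proof}
Fix a column index $j$, and define $\mbf u,\mbf r\in\R^m$ by
\[
\mbf u_i=\begin{cases}\hA_{i,j}/p,&(i,j)\in\cI\times\cJ,\\
0,&\text{otherwise},\end{cases}
\qquad
\mbf r=\mbf x_j\mbf A_{:,j}+\sum_{l\ne j}\mbf x_l\frac{\hA_{:,l}}{p}
-\frac{\hb}{q}.
\]
The $j$th entry of (\ref{gx}) is
\begin{equation}\label{key}
\mbf g(\mbf x)_j=\mbf u^\T\left(\frac{\hA\mbf x}{p}-\frac{\hb}{q}
-\frac{1-p}{p}\,\mbf x_j\hA_{:,j}\right)=\mbf u^\T\mbf r,
\end{equation}
because $\hA_{:,j}$ has total coefficient $\mbf x_j$ inside the parentheses, and
$\hA_{i,j}=\mbf A_{i,j}$ whenever $\mbf u_i\neq0$. The vector $\mbf u$ depends
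only on $(\cI,\cJ)$ and the mask of column $j$, while $\mbf r$ depends only on
the rest of the mask. Hence $\mbf u$ and $\mbf r$ are independent.

Entry $(i,j)$ is both selected and observed with probability $p/(st)$, so
\[
\E[\mbf u]=\frac{\mbf A_{:,j}}{st},\qquad
\E\big[\|\mbf u\|_2^2\big]=\frac{\|\mbf A_{:,j}\|_2^2}{stp}.
\]
The variables $\delta_{il}/p$ and $\delta_i/q$ have mean $1$ and variances
$(1-p)/p$ and $(1-q)/q$. Thus $\E[\mbf r]=\mbf A\mbf x-\mbf b$, and adding the
variances of independent terms gives
\begin{equation}\label{rmom}
\E\big[\|\mbf r\|_2^2\big]=\|\mbf A\mbf x-\mbf b\|_2^2
+\frac{1-q}{q}\|\mbf b\|_2^2
+\frac{1-p}{p}\sum_{l\ne j}\mbf x_l^2\|\mbf A_{:,l}\|_2^2\le V(\mbf x).
\end{equation}
By (\ref{key}), independence and the Cauchy--Schwarz inequality,
\[
\E[\mbf g(\mbf x)_j]=\E[\mbf u]^\T\E[\mbf r],\qquad
\E\big[\mbf g(\mbf x)_j^2\big]\le
\E\big[\|\mbf u\|_2^2\big]\,\E\big[\|\mbf r\|_2^2\big].
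\]
The equality is the first claim, and the inequality summed over $j$ gives the
second.
\end{proof}

The next statement is \cite[Theorem~3]{DS}, except for its last sentence, which
is the improvement.

\begin{theorem}\label{main}
Let $\rho=\|\E[\mbf B^\T\mbf B]\|_2$ with $\mbf B$ as in {\rm(\ref{B})}, and
suppose that $0<\alpha<\sigma_{\min}^2(\mbf A)/(st\rho)$. Then for all $k\ge0$
the iterates of Algorithm 1 satisfy
\begin{equation}\label{bound}
\E\big[\|\mbf x^k-\xs\|_2^2\big]\le
\left(1-\frac{2\alpha\sigma_{\min}^2(\mbf A)}{st}+2\alpha^2\rho\right)^k
\|\mbf x^0-\xs\|_2^2
+\frac{\alpha C}{\sigma_{\min}^2(\mbf A)-\alpha st\rho},
\end{equation}
where
\begin{align*}
C&=\frac{2}{p^2}\|\mbf A\|_\F^2\|\mbf A\xs-\mbf b\|_2^2
+\frac{2(1-q)}{p^2q}\|\mbf A\|_\F^2\|\mbf b\|_2^2\\
&\quad+\frac{2(1-p)}{p^3}\|\mbf A\|_\F^2\,\xs^\T\diag(\mbf A^\T\mbf A)\xs
+\frac{2(1-p)^2}{p^3}\big\|\diag(\mbf A^\T\mbf A)\xs\big\|_2^2 .
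\end{align*}
Moreover, $C$ may be replaced by $C_0=\|\mbf A\|_\F^2V(\xs)/p$, and
$C_0\le pC/2$.
\end{theorem}

\begin{proof}
The first three terms of $C$ add up to $2C_0/p$. Hence $C_0\le pC/2$, and it
suffices to prove (\ref{bound}) with $C_0$. Put
\[
\theta=1-\frac{2\alpha\sigma_{\min}^2(\mbf A)}{st}+2\alpha^2\rho,\qquad
h=\frac{\alpha C_0}{\sigma_{\min}^2(\mbf A)-\alpha st\rho}\ge0 .
\]
For deterministic $\mbf x=\xs+\mbf e$ we have
$\mbf g(\mbf x)=\mbf B\mbf e+\mbf g(\xs)$. Lemma \ref{lem} gives
$\E[\mbf g(\mbf x)]=\mbf A^\T\mbf A\mbf e/(st)$ and
$\E[\|\mbf g(\xs)\|_2^2]\le C_0/(st)$. Since
$\|\mbf y+\mbf z\|_2^2\le2\|\mbf y\|_2^2+2\|\mbf z\|_2^2$ and
$\E[\|\mbf B\mbf e\|_2^2]\le\rho\|\mbf e\|_2^2$, we obtain
\begin{align}
\E\big[\|\mbf e-\alpha\mbf g(\mbf x)\|_2^2\big]
&=\|\mbf e\|_2^2-\frac{2\alpha}{st}\|\mbf A\mbf e\|_2^2
+\alpha^2\E\big[\|\mbf B\mbf e+\mbf g(\xs)\|_2^2\big]\nonumber\\
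&\le\theta\|\mbf e\|_2^2+\frac{2\alpha^2C_0}{st}
=\theta\|\mbf e\|_2^2+(1-\theta)h.\label{step}
\end{align}
The left side is nonnegative for arbitrarily large $\mbf e$, so $\theta\ge0$.
The $k$th draw is independent of $\mbf x^{k-1}$, so (\ref{step}) applies
conditionally with $\mbf x=\mbf x^{k-1}$. Therefore
$\varepsilon_k=\E[\|\mbf x^k-\xs\|_2^2]$ satisfies
$\varepsilon_k-h\le\theta(\varepsilon_{k-1}-h)$, and by induction
$\varepsilon_k-h\le\theta^k(\varepsilon_0-h)\le\theta^k\varepsilon_0$.
\end{proof}

\section{A worked example}

This section is not needed for the proof. It tests the constant in Lemma
\ref{lem} and the assumption of fresh masks on a problem that can be solved by
hand. Let $m=n=s=t=1$ and $\mbf A=\mbf b=1$. The solution is $1$, and
\[
g(x)=\frac{\delta_{11}}{p}\left(x-\frac{\delta_1}{q}\right).
\]
Here $\E[g(0)^2]=1/(pq)=V(0)/p$, so the inequality of Lemma \ref{lem} is
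attained for every $p$ and $q$.

Now take $p=1$, $q=1/2$ and $0<\alpha<1$. Then $\rho=1$, $C_0=1$, $C=2$, and the
iteration reads $x^k=(1-\alpha)x^{k-1}+2\alpha\delta_1$. With fresh masks,
$\varepsilon_k=(1-\alpha)^2\varepsilon_{k-1}+\alpha^2$, so
$\varepsilon_k\to\alpha/(2-\alpha)$. The horizons given by $C_0$ and $C$ are
$\alpha/(1-\alpha)$ and $2\alpha/(1-\alpha)$, respectively.

If instead $\delta_1$ is drawn once and reused, then $x^k\to2\delta_1\in\{0,2\}$
and $\varepsilon_k\to1$. For $\alpha<1/3$ this limit exceeds
$2\alpha/(1-\alpha)$. Thus (\ref{bound}) fails for a reused mask, even with the
original constant $C$.

\section{Concluding remarks}

The convergence theorem of Du and Sun follows from the factorization (\ref{key})
and the usual one-step estimate for SGD. The argument also shows which
assumptions matter. The partitions enter only through the probability $1/(st)$
that a given entry is selected. Independence between different rows of the mask
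is never used: it is enough that the pair $(\cI,\cJ)$, the masks of the $n$
columns of $\mbf A$, and the mask of $\mbf b$ be mutually independent. Theorem
\ref{main} therefore allows arbitrary dependence within each column, such as the
loss of a whole column at once, with $\rho$ computed for that distribution.

\begin{thebibliography}{99}

\bibitem{CSS}
N.~Cesa-Bianchi, S.~Shalev-Shwartz, and O.~Shamir.
Efficient learning with partially observed attributes.
In {\it International Conference on Machine Learning}, 2010. arXiv:1004.4421.

\bibitem{DS}
K.~Du and X.-H. Sun.
Stochastic gradient descent for linear least squares problems with partially
observed data. arXiv:2007.04617, 2020.

\bibitem{HK}
E.~Hazan and T.~Koren.
Linear regression with limited observation.
In {\it International Conference on Machine Learning}, 2012. arXiv:1206.4678.

\bibitem{HMS}
C.~Huynh, A.~Ma, and M.~Strand.
Block-missing data in linear systems: An unbiased stochastic gradient descent
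approach. arXiv:2310.10147, 2023.

\bibitem{KWM}
Y.~Kou, Y.~Wang, and R.~Meka.
Learning with erasures. arXiv:2612.39885.

\bibitem{LL}
D.~Leventhal and A.~S. Lewis.
Randomized methods for linear constraints: Convergence rates and conditioning.
{\it Math. Oper. Res.}, 35(3):641--654, 2010.

\bibitem{LW}
P.-L. Loh and M.~J. Wainwright.
High-dimensional regression with noisy and missing data: Provable guarantees
with non-convexity.
In {\it Advances in Neural Information Processing Systems}, pages 2726--2734,
2011.

\bibitem{MN}
A.~Ma and D.~Needell.
Stochastic gradient descent for linear systems with missing data.
{\it Numer. Math. Theory Methods Appl.}, 12(1):1--20, 2019. arXiv:1702.07098.

\bibitem{MNX}
A.~Ma, D.~Needell, and A.~Xue.
Stochastic gradient descent for incomplete tensor linear systems.
arXiv:2510.07630, 2025.

\bibitem{MB}
E.~Moulines and F.~Bach.
Non-asymptotic analysis of stochastic approximation algorithms for machine
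learning.
In {\it Advances in Neural Information Processing Systems}, pages 451--459, 2011.

\bibitem{NSW}
D.~Needell, N.~Srebro, and R.~Ward.
Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz
algorithm. {\it Math. Program.}, 155:549--573, 2016.

\bibitem{SBDJ}
A.~Sportisse, C.~Boyer, A.~Dieuleveut, and J.~Josse.
Debiasing averaged stochastic gradient descent to handle missing values.
arXiv:2002.09338, 2020.

\bibitem{SV}
T.~Strohmer and R.~Vershynin.
A randomized Kaczmarz algorithm with exponential convergence.
{\it J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem{WLS}
X.~Wu, R.~Liang, and J.~Q. Shi.
Byzantine-robust sparse regression with missing covariates.
arXiv:2610.35321, 2026.

\end{thebibliography}

\end{document}
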